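# Optimal Reinsurance Treaties in a Shot-Noise Catastrophe Model under the Monotone Mean-Variance Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal reinsurance treaties of an insurer with an ordinary line and a catastrophe line. A catastrophe of impact $z$ causes a claim $kz$ and raises the shot-noise intensity of ordinary claims, and with it the ordinary premium. The insurer trades in a Black–Scholes market and chooses dynamically among all treaties that pay between zero and the loss. We assume expected value premiums with positive loadings, ordinary reinsurance dearer than direct insurance, ordinary claims of finite variance, and unbounded catastrophes of finite mean.

Under the monotone mean-variance (MMV) criterion, the optimal strategy exists and is unique, and its ordinary treaty is excess-of-loss. As $z\to\infty$, its catastrophe treaty pays $(k-m(t))z+(1+o(1))\sigma(t)\sqrt{z\log z}$, truncated to $[0,kz]$, with explicit $m$ and $\sigma$. If $m<k$ and the portfolio is scaled by $n$ at fixed risk aversion, a deterministic catastrophe quota share is optimal up to $O(\sqrt{n\log n})$, whereas excess-of-loss catastrophe cover loses an amount of order $n$.

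We also treat utilities that are bounded above and have a finite limiting risk aversion $\gamma$, under growth and integrability conditions. For these, excess-of-loss catastrophe cover with a positive deductible can be optimal throughout only if the interest rate is zero and $\gamma$ is the maximal Lundberg coefficient of the ordinary line.

## 1 Introduction

A catastrophe affects an insurer twice. It produces a large claim at once, and it raises the frequency of ordinary claims for a long time afterwards. Insurers commonly protect themselves with excess-of-loss cover. The theoretical support for this practice is Arrow's theorem [1]: under expected value premiums, a risk-averse buyer prefers full cover above a deductible. The conclusion persists in continuous-time models whose claims have independent increments [15, 18].

The aftermath of a catastrophe is usually modelled by a Cox process with shot-noise intensity [9]. Li, Guo and Liang [13] combined this process with a catastrophe line and with the MMV criterion of [17]. They obtained an explicit solution for proportional treaties whose retention levels may be any real numbers, and left excess-of-loss reinsurance as an open problem. The MMV results in [14, 20] also concern proportional treaties with unbounded retention. These works do not say which treaty the insurer should buy when the indemnity must lie between zero and the loss.

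The closest studies of treaty design with clustered claims are [2] and [3]. Bernis, Di Girolami and Scotti [2] considered a time-constant treaty for marked Hawkes losses under the mean-variance criterion, with premiums that do not react to the intensity. They found that large losses are fully covered. Ceci and Cretarola [3] studied exponential utility over parametric families of treaties, in a model where external shocks affect only the intensity. In one period, it is well known that a dependent background risk can destroy the optimality of deductibles [7, 8, 11], and Han and Li [12] recently treated that problem under MMV. In our setting the aftermath acts as a background risk, but the insurer controls it through later reinsurance and investment.

In this paper we optimize over all treaties in the model of [13], under the standing assumptions of Section 2.1. There are three main results.

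1. **The optimal treaties** (Theorem 3.1). For ordinary claims of finite variance, we solve the MMV problem in feedback form and compute the catastrophe indemnity to second order for large losses. Both terms are explicit. Neither depends on risk aversion, wealth, the stock or the reinsurer's loadings.
2. **Large portfolios** (Theorem 3.2). Suppose also that the profit on the follow-on business is smaller than the catastrophe claim. At fixed risk aversion, the optimal catastrophe treaty converges to a deterministic quota share. We compute the exact first-order loss from using excess-of-loss instead.
3. **General preferences** (Section 4). For the utilities of Assumption 2.1, we find the limiting ceded share of a large catastrophe. Excess-of-loss with a positive deductible can be optimal throughout only in a knife-edge case, and that case does occur.

Thus the proportional form, adopted in [13] for tractability, is asymptotically the right one for the catastrophe line.

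The indemnity constraints remove the quadratic structure used in [13]. We therefore work with the truncated quadratic representation of MMV [4, 5, 6] and with first-order conditions. The asymptotic results come from matching explicit strategies with changes of measure of Cramér type.

The paper is organized as follows. Section 2 formulates the model. Section 3 gives the MMV results, and Section 4 treats general utilities. Section 5 contains numerical examples, and Section 6 concludes. The proofs are in Appendices A and B.

## 2 Model Formulation

### 2.1 Insurance Model

We work on the product of the canonical spaces of three independent objects, with the augmented natural filtration $(\mathcal F_t)_{t\le T}$:

- a Brownian motion $W_0$;
- a Poisson measure $N_2$ with points $(\tau_i,V_i)$ and compensator $\nu_2=\rho\,dt\,F_2(dz)$;
- a Poisson measure $M$ on $(0,T]\times\mathbb R_{>0}^2$ with intensity $dt\,F_1(dz)\,d\ell$.

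The $i$-th catastrophe causes the claim $kV_i$. The intensity of ordinary claims is
$$\lambda(t)=\lambda_0e^{-\delta t}+\sum_{\tau_i\le t}V_ie^{-\delta(t-\tau_i)}.$$
The ordinary claims are the points of $M$ with label $\ell\le\lambda(t-)$. They form a random measure $N_1$ with compensator $\nu_1=1_{\{\ell\le\lambda(t-)\}}dt\,F_1(dz)\,d\ell$. The labels are a technical device, and Proposition 3.2 shows that the optimal strategy does not use them.

Write $\mu_j=\int zF_j(dz)$, $\sigma_1^2=\int z^2F_1(dz)$ and $\bar F_1=1-F_1$. The insurer's loadings on the two lines are $\kappa$ and $\iota$, and the reinsurer's are $\kappa_r$ and $\iota_r$. The interest rate is $r$, and the stock has drift $\mu_0$ and volatility $\sigma_0$. Put $b=(\mu_0-r)/\sigma_0$ and $G(t)=e^{r(T-t)}$.

**Standing assumptions.** We assume $r\ge0$, $0<\kappa<\kappa_r$, $0<\iota\le\iota_r$, and $\delta,\rho,k,\sigma_0,\lambda_0>0$. The laws $F_1,F_2$ live on $\mathbb R_{>0}$ and have finite means, and $F_2$ has unbounded support.

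The insurer holds the amount $\pi(s)$ in the stock. It receives $I_1(s,z,\ell)$ for an ordinary claim $z$, and $I_2(s,z)$ for a catastrophe claim $kz$. Starting from $X(t)=x$ and $\lambda(t)=\lambda$, its terminal wealth is
$$X(T)=G(t)x+\Gamma(T)+L_1+L_2,\tag{2.1}$$
where $\Gamma(s)=\int_t^sG\pi\sigma_0\,(dW_0+b\,du)$ and
$$L_1=\int_t^TG\,\big[(1+\kappa)\mu_1\lambda(s)\,ds-(1+\kappa_r)I_1\,d\nu_1-(z-I_1)\,dN_1\big],$$
$$L_2=\int_t^TG\,\big[(1+\iota)k\rho\mu_2\,ds-(1+\iota_r)I_2\,d\nu_2-(kz-I_2)\,dN_2\big].$$
The wealth $X(s)$ is defined in the same way, with $G(s)X(s)$ on the left and the integrals stopped at $s$.

**Definition 2.1.** A strategy $(\pi,I_1,I_2)$ starting at $t$ is *admissible* if it is predictable with respect to the increments of $(W_0,M,N_2)$ after $t$, if
$$0\le I_1\le z,\qquad 0\le I_2\le kz,$$
and if $\int\pi^2ds<\infty$ and $\mathbb E[\sup_s(\Gamma(s)^-)^2\mid N_2]<\infty$ almost surely.

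The last condition excludes doubling strategies and holds for every square-integrable $\pi$. Strategies are identified when they agree almost everywhere.

### 2.2 Monotone Mean-Variance Criterion

Given $X(0)=x_0$ and $\theta>0$, the insurer maximizes
$$V_\theta(X(T))=\inf\Big\{\mathbb E[ZX(T)]+\frac{\mathbb EZ^2-1}{2\theta}:\ Z\in L^2,\ Z\ge0,\ \mathbb EZ=1\Big\}.\tag{2.2}$$
We set $V_\theta(X)=-\infty$ if $X^-\notin L^2$. With $\varphi_c(x)=-\frac12((c-x)^+)^2$, we have the known representation [4, 5]
$$V_\theta(X)=\max_{c\in\mathbb R}\Big\{c-\frac1{2\theta}+\theta\,\mathbb E\varphi_c(X)\Big\}.\tag{2.3}$$
Indeed, $ZX+Z^2/(2\theta)\ge cZ+\theta\varphi_c(X)$, with equality for $Z=\theta(c-X)^+$, and $c$ can be chosen so that this $Z$ has mean one.

### 2.3 Auxiliary Utility Problem

For $a\ge0$, define
$$g(a)=\int_0^\infty\big(1+\kappa-\min\{e^{az},1+\kappa_r\}\big)\bar F_1(z)\,dz,\qquad m_a(t)=\int_t^Te^{-(r+\delta)(s-t)}g(aG(s))\,ds.\tag{2.4}$$
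The function $g$ is continuous and decreases strictly from $\kappa\mu_1$ to $-(\kappa_r-\kappa)\mu_1$. Its unique zero $\gamma_L$ is the largest Lundberg coefficient that reinsurance can achieve on the ordinary line (see [16]).

**Assumption 2.1.** The utility $\varphi\in C^1(\mathbb R)$ is concave and nondecreasing, has supremum $0$, and is strictly concave on $\{\varphi<0\}$. It satisfies $\varphi(x)\le C-(x^-)^2/C$ for some $C>0$, and the limit
$$\gamma=\lim_{x\to-\infty}\varphi'(x)/|\varphi(x)|$$
exists and is finite. Moreover, for some $\bar a>\gamma$,
$$\sup_{t\le T}\int e^{-\bar aG(t)m_{\bar a}(t)z}F_2(dz)<\infty.\tag{2.5}$$

Condition (2.5) is automatic if $\gamma e^{rT}<\gamma_L$, since then $m_{\bar a}\ge0$ for $\bar a$ close to $\gamma$. In particular, $\varphi_c$ satisfies Assumption 2.1 with $\gamma=0$.

The value function of the auxiliary problem is the supremum over admissible strategies
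$$W(t,x,\lambda)=\sup\mathbb E\,\varphi(X(T)).\tag{2.6}$$
We write $W^c$ for the value function when $\varphi=\varphi_c$.

## 3 Value Function and Optimal Strategies

Put $[y]_0^w=\min\{y^+,w\}$ and
$$m(t)=m_0(t)=\kappa\mu_1\frac{1-e^{-(r+\delta)(T-t)}}{r+\delta},\qquad \sigma(t)^2=\sigma_1^2\,\frac{1-e^{-(2r+\delta)(T-t)}}{2r+\delta}.$$
A catastrophe of impact $z$ at time $t$ generates additional ordinary business. Without reinsurance, the discounted profit on this business has mean $m(t)z$ and variance $\sigma(t)^2z$.

The main result is the following.

**Theorem 3.1.** *Assume $\sigma_1^2<\infty$. Problem (2.2) has a unique optimal strategy. Its value is*
$$\max_c\Big\{c-\frac1{2\theta}+\theta W^c(0,x_0,\lambda_0)\Big\},$$
*and the maximum is attained at a unique $c^*$.*

*Let $W=W^{c^*}$, and let $\chi(t,\cdot,\lambda)$ be the inverse of $W_x(t,\cdot,\lambda)$. For $t<T$, in the state $(x,\lambda)=(X^*(t-),\lambda(t-))$ and with $y=W_x(t,x,\lambda)$, the optimal treaties are*
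$$I_1^*(t,z)=(z-d)^+,\qquad d=x-\chi(t,(1+\kappa_r)y,\lambda)>0,\tag{3.1}$$
$$I_2^*(t,z)=\big[kz-x+\chi(t,(1+\iota_r)y,\lambda+z)\big]_0^{kz}.\tag{3.2}$$
*For every fixed $(t,x,\lambda)$ with $t<T$, as $z\to\infty$,*
$$I_2^*(t,z)=\Big[(k-m(t))z+(1+o(1))\,\sigma(t)\sqrt{z\log z}\Big]_0^{kz}.\tag{3.3}$$
*In particular, $I_2^*(t,\cdot)$ is not an excess-of-loss treaty when $m(t)\le k$, and it vanishes for all large $z$ when $m(t)>k$.*

When $m(t)<k$, the insurer thus retains the part of a large catastrophe that it expects to earn back, less a safety margin of $\sqrt{\log z}$ standard deviations.

The proof has three steps. We first establish the regularity of $W$, then derive the feedback form, and finally expand $\chi$ for large intensities.

**Proposition 3.1.** *Under Assumption 2.1, the supremum in (2.6) is finite and attained. On $[0,T)\times\mathbb R\times\mathbb R_{>0}$, the functions $W$ and $W_x$ are continuous. Each $W_x(t,\cdot,\lambda)$ is a decreasing bijection from $\mathbb R$ onto $\mathbb R_{>0}$, and the inverse $\chi$ is jointly continuous.*

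**Proposition 3.2.** *Under Assumption 2.1, the optimal strategy for $W(0,x_0,\lambda_0)$ is unique, and its treaties are given by (3.1) and (3.2). It depends only on the past of $W_0$ and on the times and sizes of past claims.*

**Lemma 3.1.** *Let $\varphi=\varphi_c$ and $\sigma_1^2<\infty$. For fixed $t<T$ and $y>0$, as $\lambda\to\infty$,*
$$\chi(t,y,\lambda)=-m(t)\lambda+(1+o(1))\,\sigma(t)\sqrt{\lambda\log\lambda}.\tag{3.4}$$

### 3.1 Large Portfolios

Formula (3.3) concerns the top of the treaty. For a large insurer, we can describe the whole treaty.

Replace $\lambda_0$ by $n\lambda_0$ and each $V_i$ by $nV_i$, keeping the other parameters fixed. Let $\mathcal V_n$ be the optimal MMV value. Let $\mathcal V_n^{XL}$ be the supremum when the catastrophe treaty must be excess-of-loss, with any predictable deductible in $[0,\infty]$. Put $\underline v=\inf\operatorname{supp}F_2$ and
$$A=G(0)m(0)\lambda_0+\rho\mu_2\int_0^TG(t)\big[(1+\iota_r)m(t)-(\iota_r-\iota)k\big]dt.$$

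**Theorem 3.2.** *Assume $\sigma_1^2<\infty$ and $m(0)<k$. As $n\to\infty$, the following hold.*

*(i) $\mathcal V_n=nA+O(\sqrt{n\log n})$. With $a=\sqrt{(\log n)/n}$, this accuracy is achieved by the deterministic strategy*
$$\pi=0,\qquad I_1=\Big(z-\frac{\log(1+\kappa_r)}{aG(t)}\Big)^+,\qquad I_2=(k-m_a(t))z.$$

*(ii) Every sequence of strategies with MMV values $\mathcal V_n-o(n)$ satisfies*
$$\mathbb E\int_0^T\!\!\int\big|n^{-1}I_2(t,nv)-(k-m(t))v\big|\,F_2(dv)\,dt\to0.$$

*(iii) The loss from excess-of-loss catastrophe cover satisfies*
$$\frac{\mathcal V_n-\mathcal V_n^{XL}}n\to(1+\iota_r)\rho\,(\mu_2-\underline v)\int_0^TG(t)m(t)\,dt>0.$$

When $\underline v=0$, this loss is $1+\iota_r$ times the entire expected profit on the business generated by future catastrophes.

## 4 Optimization Problem for General Utilities

We now show that the failure of Arrow's theorem is not special to MMV. This section does not require $\sigma_1^2<\infty$.

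**Theorem 4.1.** *Under Assumption 2.1, fix $(t,x,\lambda)$ with $t<T$. The optimal catastrophe treaty (3.2) satisfies*
$$\lim_{z\to\infty}I_2^*(t,z)/z=[k-m_\gamma(t)]_0^k.$$
*For all large $z$, it gives full cover if $m_\gamma(t)<0$, and no cover if $m_\gamma(t)>k$.*

When $r=0$, the sign of $m_\gamma(t)$ is that of $\gamma_L-\gamma$. The insurer then fully covers its largest catastrophes if $\gamma>\gamma_L$, and retains a positive share of them if $\gamma<\gamma_L$.

**Corollary 4.1.** *Under Assumption 2.1, suppose that for almost every $(t,\omega)$ the optimal catastrophe treaty is excess-of-loss with a deductible in $(0,\infty]$. Then $r=0$ and $\gamma=\gamma_L$.*

*Conversely, if $r=0$ and $\varphi(x)=-e^{-\gamma_Lx}$, then the excess-of-loss treaty with deductible $\log(1+\iota_r)/\gamma_L$ is optimal.*

To exclude moral hazard, one often requires both $I_2(t,z)$ and $kz-I_2(t,z)$ to be nondecreasing in $z$. We call such treaties *incentive compatible*. The restriction does not change the limiting share.

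**Proposition 4.1.** *Under Assumption 2.1, an optimal strategy exists among those with incentive-compatible catastrophe treaties. For each such optimum and almost every $(t,\omega)$,*
$$I_2^*(t,z)/z\to[k-m_\gamma(t)]_0^k$$
*as $z\to\infty$ in the support of $F_2$. If $m_\gamma(t)>k$, the treaty has a finite limit of cover.*

## 5 Numerical Examples

We use the parameters of [13]. The laws $F_1$ and $F_2$ are exponential with rates $0.2$ and $0.3$. Further, $T=100$, $r=\delta=\rho=0.01$, $\lambda_0=1$, $\kappa=0.1$, $\kappa_r=0.105$ and $\iota_r=0.12$. Solving $g=0$ gives $\gamma_L\approx0.206$, and the coefficients in (3.3) are as follows.

| $t$ | 0 | 50 | 90 |
|---|---|---|---|
| $m(t)$ | 21.6 | 15.8 | 4.5 |
| $\sigma(t)$ | 39.8 | 36.0 | 20.8 |

At time zero, the limiting retained share $m(0)/k$ is $0.22\%$ for the value $k=10000$ used in [13], and $21.6\%$ for $k=100$.

The loss in Theorem 3.2(iii) is the same for both values of $k$, namely $101.4$ per unit of $n$. For comparison, the expected profit of the whole ordinary line without reinsurance, accumulated to $T$, is $149.3$ per unit of $n$.

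## 6 Conclusion

We have solved the treaty design problem in the catastrophe model of [13] under the assumptions of Section 2. Excess-of-loss is optimal for ordinary claims. Under MMV, with $\sigma_1^2<\infty$ and $m(0)<k$, the optimal catastrophe treaty is asymptotically proportional, both for large losses and for large portfolios.

The value function is characterized but is not given in closed form. Two questions remain open: the constant in the $\sqrt{n\log n}$ term of Theorem 3.2, and the effect of reinsurance loadings that rise after a catastrophe.

## Appendix A. Proofs of Statements in Section 3

The letter $C$ denotes a positive constant that may change from line to line. For a starting time $t$, put
$$Z^0(s)=e^{-b(W_0(s)-W_0(t))-b^2(s-t)/2},\qquad S=\sum_{t<\tau_i\le T}V_i.$$

### A.1 Preliminary Estimates

By Assumption 2.1, $\log|\varphi(x)|=-\gamma x+o(|x|)$ as $x\to-\infty$. Hence
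$$-\varphi(x)\le C(1+e^{-ax})\ \ (a>\gamma),\qquad -\varphi(x)\ge e^{-ax}/C-C\ \ (0<a<\gamma).\tag{A.1}$$
We also have $\varphi'\le C(1-\varphi)$. By Gronwall's inequality, $\mathbb E\varphi(X)>-\infty$ therefore implies $\mathbb E\varphi'(X-K)<\infty$ for every constant $K$. Bounded perturbations of $X$ can thus be differentiated under the expectation.

For $a>0$, an *$a$-strategy* is one with $\pi=0$ and $I_1=(z-\log(1+\kappa_r)/(aG(s)))^+$.

**Lemma A.1.** *Every $a$-strategy satisfies*
$$\mathbb E[e^{-aL_1}\mid N_2]=\exp\Big(-aG(t)m_a(t)\lambda-a\sum_{t<\tau_i\le T}G(\tau_i)m_a(\tau_i)V_i\Big).\tag{A.2}$$
*If also $I_2=kz$ and $a\le\bar a$, then, with $C$ independent of $(a,t,x,\lambda)$,*
$$\mathbb Ee^{-aX(T)}\le Ce^{-aG(t)(x+m_a(t)\lambda)}.\tag{A.3}$$

*Proof.* For $a'>0$ and $d=\log(1+\kappa_r)/a'$, we have
$$\int\Big[(1+\kappa_r)(z-d)^++\frac{e^{a'(z\wedge d)}-1}{a'}\Big]F_1(dz)=(1+\kappa)\mu_1-g(a').$$
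Given $N_2$, the measure $N_1$ is Poisson. The exponential formula therefore shows that the left side of (A.2) equals $\exp(-a\int_t^TG(s)g(aG(s))\lambda(s)ds)$. Inserting the expression for $\lambda(s)$ gives (A.2).

With full cover, $L_2$ is deterministic and bounded. Since $m_a\ge m_{\bar a}$, we have $e^{-aGm_az}\le1+e^{-\bar aGm_{\bar a}z}$. Now (A.3) follows from (2.5) and the exponential formula for $N_2$. ∎

In particular, $W$ is bounded on bounded sets.

**Lemma A.2.** *Fix an admissible strategy, and let $P'$ be the conditional law given $N_2$. Let $\psi(s,z)\in[1,1+\kappa_r]$ be predictable with respect to $N_1$. Put*
$$Z^1=\mathcal E\Big(\int(\psi-1)\,d(N_1-\nu_1)\Big),\qquad dQ=Z^0(T)Z^1(T)\,dP'.$$
*Then, for almost every path of $N_2$,*
$$\mathbb E^QX(T)\le G(t)x+C+\mathbb E^Q\int_t^TG(s)\lambda(s)\Big[\kappa\mu_1-\int z(\psi-1)F_1(dz)\Big]ds.\tag{A.4}$$
*Consequently, $X(T)$ is unbounded below, and*
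$$W(t,x,\lambda)\le C-\big((x+m(t)\lambda)^-\big)^2/C,\tag{A.5}$$
$$W(t,x,\lambda)\le C-e^{-aG(t)(x+m_a(t)\lambda)}/C\qquad(0<a<\gamma).\tag{A.6}$$

*Proof.* The density has all moments under $P'$, because $Z^1$ is at most $1+\kappa_r$ raised to the number of claims. Under $Q$, the process $\Gamma$ is a local martingale bounded below by a variable in $L^2(P')\subset L^1(Q)$. Hence $\mathbb E^Q\Gamma(T)\le0$.

Next, $L_2\le C$ pathwise. The $Q$-compensator of $N_1$ is $\psi\nu_1$, and $(1+\kappa_r)I_1+\psi(z-I_1)\ge\psi z$. This proves (A.4).

For $\psi=1+\kappa_r$, the right side of (A.4) is $G(t)x+C-(\kappa_r-\kappa)\mu_1\int G\lambda\,ds$. This is unbounded below because $F_2$ has unbounded support, and so $X(T)$ is unbounded below.

Now let $P'$ correspond to the event of no catastrophe in $(t,T]$. Since $\varphi\le0$, we have $\mathbb E\varphi(X(T))\le e^{-\rho T}\mathbb E'\varphi(X(T))$. Taking $\psi=1$ and applying Cauchy–Schwarz to $\mathbb E^QX(T)^-$ gives (A.5).

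For (A.6), take $\psi=\min\{e^{aGz},1+\kappa_r\}$. By Jensen's inequality,
$$\log\mathbb E'e^{-aX(T)}\ge-a\mathbb E^QX(T)-\frac{b^2(T-t)}2-\int(\psi\log\psi-\psi+1)\,d\nu_1.$$
Moreover,
$$z\psi-\frac{\psi\log\psi-\psi+1}{aG}=\int_0^z\min\{e^{aGw},1+\kappa_r\}\,dw.$$
Together with (A.4), these give $\log\mathbb E'e^{-aX(T)}\ge-aG(t)(x+m_a(t)\lambda)-C$. Then (A.1) yields (A.6). ∎

**Lemma A.3.** *Fix $(t,x,\lambda)$ and $\Lambda\in L^2$. There are $\Lambda^*\in L^2$ and $C$ such that every admissible strategy with $X(T)^-\le\Lambda$ satisfies $\Gamma\ge-w$, where $w=\Lambda^*+C(1+S)$.*

*Proof.* The premium income is at most $C(1+S)$, so $\Gamma(T)\ge-\Lambda-C(1+S)$. Let $dQ^0=Z^0(T)\,dP$ and $\mathcal H_s=\mathcal F_s\vee\sigma(N_2)$. Given $N_2$, the process $\Gamma$ is a $Q^0$-supermartingale. By Hölder's inequality,
$$\Gamma(s)\ge-\mathbb E^{Q^0}[\Lambda\mid\mathcal H_s]-C(1+S)\ge-C\,\mathbb E[\Lambda^{3/2}\mid\mathcal H_s]^{2/3}-C(1+S).$$
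Doob's inequality in $L^{4/3}$ completes the proof. ∎

### A.2 Proof of Proposition 3.1

*Step 1: existence.* We use the following consequence of [10, Theorem D].

> Let $L$ be a local martingale on $[0,T]$, let $w\ge1$ be integrable, and suppose $H^n\cdot L\ge-w$ for all $n$. Then there are $K^n\in\operatorname{conv}(H^n,H^{n+1},\dots)$ and an integrand $H$ such that $(K^n\cdot L)_T$ converges almost surely, $H\cdot L\ge-w$, and $(H\cdot L)_T\ge\lim_n(K^n\cdot L)_T$.

Take a maximizing sequence. The variables $X^n(T)^-$ are bounded in $L^2$, and the ratios $I_j^n/z$ are bounded. Terminal wealth is affine in the strategy, so forward convex combinations are still maximizing.

By Mazur's lemma and passage to a subsequence, we may assume that $I_j^n\to I_j$ almost everywhere. We may also assume that $X^n(T)^-\le\Lambda^n$, where the $\Lambda^n$ converge in $L^2$ so fast that $\Lambda=\sup_n\Lambda^n\in L^2$. By dominated convergence, $L_j^n\to L_j$ in $L^1$, and hence almost surely along a further subsequence.

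Lemma A.3 gives $\Gamma^n\ge-w$. Here $w\in L^1(Q^0)$, because $S$ is independent of $W_0$. The quoted result, applied under $Q^0$, yields $\pi$ with $\Gamma\ge-w$. Thus $(\pi,I_1,I_2)$ is admissible. Its terminal wealth dominates the almost sure limit of those of a maximizing sequence, so it is optimal by Fatou's lemma.

*Step 2: dependence on $x$.* The function $W(t,\cdot,\lambda)$ is concave. If $X^*$ is optimal for $x$, then $W(t,x+h,\lambda)\ge\mathbb E\varphi(X^*(T)+G(t)h)$, with equality at $h=0$. Hence $W$ is differentiable in $x$, and
$$W_x=G(t)\,\mathbb E\varphi'(X^*(T)).$$
This is positive because $X^*(T)$ is unbounded below.

Suppose that $W$ is affine on $[x_1,x_2]$, with optimal terminal wealths $X^1,X^2$ at the endpoints. Then $\varphi$ is almost surely affine between $X^1$ and $X^2$. So either $X^1=X^2$, or $\varphi$ vanishes at both. It follows that $W(t,x_1,\lambda)=W(t,x_2,\lambda)$, which forces $x_1=x_2$.

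Thus $W_x$ is strictly decreasing. It tends to $0$ at $+\infty$ because $W\le0$, and to $\infty$ at $-\infty$ by (A.5).

*Step 3: dependence on $\lambda$.* Let $C_0=(1+\kappa_r)\mu_1/\delta$. Take an optimal strategy for $(t,x,\lambda)$, and set $I_1=z$ for all labels above its intensity process. Run this strategy from $(t,x',\lambda')$.

If $\lambda'>\lambda$, the additional claims are fully ceded. If $\lambda'<\lambda$, some claims and their premiums disappear. In both cases the loss is at most $G(t)C_0|\lambda'-\lambda|$. Therefore, pathwise,
$$X^{t,x',\lambda'}(T)\ge X^{t,x,\lambda}(T)\quad\text{whenever }x'\ge x+C_0|\lambda'-\lambda|.\tag{A.7}$$
Together with concavity and local boundedness, this shows that $W$ is locally Lipschitz in $(x,\lambda)$, uniformly in $t$.

By Fubini's theorem on the product space, the continuation of an admissible strategy after $t'$ is admissible for almost every past. Hence, for all $h\in\mathbb R$,
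$$\mathbb E[\varphi(X(T)+G(t')h)\mid\mathcal F_{t'}]\le W(t',X(t')+h,\lambda(t')).\tag{A.8}$$

*Step 4: dependence on $t$.* Let $t'=t+h<T$ with $h>0$, and keep $(x,\lambda)$ in a compact set. Let $B$ be the event of no catastrophe in $(t,t']$, and write $f=W(t',\cdot,\lambda)$.

For a lower bound, buy full cover and hold no stock until $t'$ or the first catastrophe. On $B$, the state at $t'$ is deterministic and within $Ch$ of $(x,\lambda)$, and we continue optimally. Off $B$, switch at the catastrophe to the $\bar a$-strategy with $I_2=kz$. By (A.1), (A.3) and (2.5), this case contributes at least $-Ch$. Thus
$$W(t,x,\lambda)\ge f(x)-Ch.$$

For an upper bound, take an optimal strategy for $(t,x,\lambda)$ and put $\Gamma'=\Gamma(t')/G(t')$. On $B$ we have $X(t')\le x+Ch+\Gamma'$ and $\lambda(t')=\lambda e^{-\delta h}$. By (A.7) and (A.8), with $x_1=x+Ch$,
$$W(t,x,\lambda)\le e^{-\rho h}\,\mathbb E[f(x_1+\Gamma')\mid B].$$
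Combined with (A.5), this gives $\mathbb E[(\Gamma'^-)^2\mid B]\le C$.

Let $\zeta=(-f(x_1)-f'(x_1)\Gamma')^+$. Then $\zeta\le-f(x_1+\Gamma')$ and $\mathbb E[\zeta^2\mid B]\le C$. Since $\mathbb E[Z^0(t')\Gamma'\mid B]\le0$, we have $\mathbb E[Z^0(t')\zeta\mid B]\ge-f(x_1)$. Since $\|Z^0(t')-1\|_2\le C\sqrt h$, it follows that $\mathbb E[\zeta\mid B]\ge-f(x_1)-C\sqrt h$. Hence
$$W(t,x,\lambda)\le f(x)+C\sqrt h.$$

So $W$ is continuous. Pointwise convergence of differentiable concave functions to a differentiable limit implies locally uniform convergence of the derivatives [19, Theorem 25.7]. Hence $W_x$ is continuous, and by strict monotonicity so is $\chi$. ∎

### A.3 Proof of Proposition 3.2

Fix an optimal strategy, and let $Y(t)=\mathbb E[\varphi'(X^*(T))\mid\mathcal F_t]$.

*Step 1: the marginal value.* We claim that $\mathbb E[\varphi(X^*(T))\mid\mathcal F_t]=W(t,X^*(t),\lambda(t))$. By (A.8), the left side is at most the right side. If the inequality were strict with positive probability, then by continuity there would be a rational point $(x,\lambda)$ for which the event
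$$\big\{X^*(t)\ge x+C_0|\lambda(t)-\lambda|,\quad \mathbb E[\varphi(X^*(T))\mid\mathcal F_t]<W(t,x,\lambda)\big\}$$
has positive probability. Switching on this event to the strategy in (A.7) would strictly increase the expected utility. This proves the claim.

Thus (A.8) is an equality at $h=0$. Differentiating there gives
$$G(t)Y(t)=W_x(t,X^*(t),\lambda(t)).$$
Both sides are càdlàg on $[0,T)$, so they are indistinguishable.

*Step 2: the first-order condition.* Let $(x,\lambda,y)$ be as in Theorem 3.1, and define
$$f_1(t,z)=z-d,\qquad f_2(t,z)=kz-x+\chi(t,(1+\iota_r)y,\lambda+z).$$
We prove the following comparison principle.

**(CP)** *If an admissible treaty $I_j'$ lies pointwise between $I_j^*$ and $f_j$, and $|I_j'-I_j^*|\le1$, then $I_j'=I_j^*$ almost everywhere.*

Take $j=2$. Let $\vartheta_n$ be the first time at which the total number of claims or the intensity reaches $n$, and put $\Delta=(I_2'-I_2^*)1_{\{t\le\vartheta_n\}}$. Replacing $I_2^*$ by $I_2^*+\varepsilon\Delta$ changes $X^*(T)$ by $\varepsilon\Xi$, where
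$$\Xi=\int G\Delta\,\big(dN_2-(1+\iota_r)\,d\nu_2\big)$$
is bounded. Optimality gives $\mathbb E[Y(T)\Xi]\le0$. By optional projection, Step 1 and the compensation formula,
$$\mathbb E\int\Delta\,\big[W_x(t,x-kz+I_2^*,\lambda+z)-(1+\iota_r)y\big]\,d\nu_2\le0.$$
The bracket has the sign of $f_2-I_2^*$. The integrand is therefore nonnegative, and it is positive wherever $\Delta\ne0$. Letting $n\to\infty$ proves (CP) for $j=2$.

For $j=1$ the argument is the same, with the bracket $W_x(t,x-z+I_1^*,\lambda)-(1+\kappa_r)y$.

Now apply (CP) to $[f_1]_0^z$ and $[f_2]_0^{kz}$, each truncated to within $1$ of $I_j^*$. This gives (3.1) and (3.2).

*Step 3: uniqueness.* For two optimal strategies, $\varphi$ is almost surely affine between their terminal wealths. They therefore have the same $Y$, and hence the same wealth process $X^*=\chi(t,GY,\lambda)$. The wealth process determines the treaties by Step 2, and determines $\pi^*$ through $[X^*,W_0]$.

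*Step 4: information.* Perturb $\pi^*$ by strategies with bounded gains. This shows that $Y(t)(W_0(t)+bt)$ is a local martingale. By martingale representation, the continuous martingale part of $Y$ is $-\int bY\,dW_0$.

By (3.1) and (3.2), the wealth just after a claim equals
$$\max\{x-z,\ \chi(t,(1+\kappa_r)y,\lambda)\}\quad\text{or}\quad\operatorname{median}\{x-kz,\ \chi(t,(1+\iota_r)y,\lambda+z),\ x\},$$
where $x=\chi(t,y,\lambda)$. Both expressions are nonincreasing in $y$. So the value of $Y$ after a claim is a nondecreasing function of its value before.

Compensating these jumps, we find that between claims $\eta=Y/Z^0$ solves
$$\eta'=(\lambda(t)+\rho)\eta-H(t,\eta).$$
Here $H$ is nondecreasing in $\eta$ and is determined by $W_0(t)$ and $\lambda(t)$. By Gronwall's inequality, this equation has at most one forward solution from a given initial value. Hence $Y$, and with it the strategy, is determined by the past of $W_0$ and of the claims. ∎

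### A.4 Proof of Lemma 3.1

Put
$$L=\log\lambda,\qquad \Sigma=G(t)\sigma(t),\qquad x_\beta=-m(t)\lambda+\beta\sigma(t)\sqrt{\lambda L}.$$
Note that $\Sigma^2=\sigma_1^2\int_t^TG(s)^2e^{-\delta(s-t)}ds$. We show that, for each $\beta>0$,
$$-W(t,x_\beta,\lambda)=\lambda^{1-\beta^2/2+o(1)}.\tag{A.9}$$

*Upper bound.* We have $0\le\min\{e^{az},1+\kappa_r\}-1\le(1+\kappa_r)az$. Dominated convergence therefore gives $g(a)=\kappa\mu_1-a\sigma_1^2/2+o(a)$, and so
$$G(t)m_a(t)=G(t)m(t)-a\Sigma^2/2+o(a).$$
Take $a=\beta\sqrt{L/\lambda}/\Sigma$. The inequality $(u^+)^2\le a^{-2}e^{au}$ and (A.3) yield
$$-W(t,x_\beta,\lambda)\le Ca^{-2}e^{-(1+o(1))\beta^2L/2}=\lambda^{1-\beta^2/2+o(1)}.$$

*Lower bound.* Fix $\beta<\beta_1<\beta_2$, and put $a=\beta_1\sqrt{L/\lambda}/\Sigma$ and $K=\lambda^{\beta_2^2/2}$. Apply Lemma A.2 on the event of no catastrophe. Take $\psi=\min\{e^{aGz},1+\kappa_r\}$ up to the first time $\tau$ at which $Z^1>K$, and $\psi=1$ afterwards. Then $Z^1(T)\le(1+\kappa_r)K$ and $\mathbb E'Z^1(T)=1$, so
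$$\mathbb E'[(dQ/dP')^2]\le CK.$$

Under $Q$, decompose
$$\log Z^1=\int\log\psi\,d(N_1-\psi\nu_1)+\int(\psi\log\psi-\psi+1)\,d\nu_1.$$
The first term is a martingale with variance at most $(1+\kappa_r)a^2\Sigma^2\lambda=O(L)$. By dominated convergence, the second term is at most $(1+o(1))\beta_1^2L/2$. Doob's inequality gives $Q(\tau\le T)=O(1/L)$.

On $\{\tau>T\}$, dominated convergence also gives $\int Gz(\psi-1)\,d\nu_1=(1+o(1))a\Sigma^2\lambda$. Hence, by (A.4),
$$\mathbb E^Q[c-X(T)]\ge(\beta_1-\beta-o(1))\,\Sigma\sqrt{\lambda L}$$
for every admissible strategy. By Cauchy–Schwarz, $-W(t,x_\beta,\lambda)\ge\lambda L/(CK)$ for large $\lambda$. Letting $\beta_2\downarrow\beta$ proves (A.9).

Now fix $\varepsilon\in(0,1)$ and suppress $(t,\lambda)$. By (A.9), $-W(x_{1+\varepsilon})=o(\sqrt\lambda)$, while $-W(x_{1-\varepsilon})\ge\lambda^{1/2+\varepsilon'}$ for some $\varepsilon'>0$ and large $\lambda$. By concavity and $W\le0$,
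$$W_x(x_{1+2\varepsilon})\le\frac{-W(x_{1+\varepsilon})}{\varepsilon\sigma(t)\sqrt{\lambda L}}\to0,\qquad W_x(x_{1-\varepsilon})\ge\frac{W(x_{1+\varepsilon})-W(x_{1-\varepsilon})}{2\varepsilon\sigma(t)\sqrt{\lambda L}}\to\infty.$$
Thus $x_{1-\varepsilon}<\chi(t,y,\lambda)<x_{1+2\varepsilon}$ for large $\lambda$, which proves (3.4). ∎

### A.5 Proof of Theorem 3.1

We have $W^c(0,x_0,\lambda_0)=W^0(0,x_0-c/G(0),\lambda_0)$. By Proposition 3.1, the derivative of $c\mapsto c+\theta W^c(0,x_0,\lambda_0)$ decreases strictly from $1$ to $-\infty$. This function therefore has a unique maximizer $c^*$.

By (2.3), the value is as stated, and a strategy is MMV optimal if and only if it is optimal for $\varphi_{c^*}$. Proposition 3.2 gives uniqueness, (3.1) and (3.2). Substituting (3.4) into (3.2) gives (3.3).

For large $z$, an excess-of-loss treaty equals either $0$ or $kz$ minus a constant. Since $m(t)>0$ and $F_2$ has unbounded support, the last assertions follow from (3.3). ∎

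### A.6 Proof of Theorem 3.2

Write $R(t,v)=kv-I_2(t,nv)/n$ for the scaled retention. In this proof, $N_2$ and $\nu_2$ carry the unscaled marks $v$.

*An upper bound.* Let $\psi(t,v)\in[0,\beta]$ be predictable, with $\beta\ge1$. Put
$$Z^2=\mathcal E\Big(\int(\psi-1)\,d(N_2-\nu_2)\Big),\qquad dQ=Z^0(T)Z^2(T)\,dP.$$
The process $Z^2$ is at most $e^{\rho T}$ times $\beta$ raised to the number of catastrophes. So $\mathbb E(dQ/dP)^2$ is bounded by a constant depending on $\beta$ but not on $n$.

Consider a strategy with $X(T)^-\in L^2$. The variable $w$ of Lemma A.3 is $Q$-integrable, so $\mathbb E^Q\Gamma(T)\le0$. Also,
$$\mathbb E^QL_1\le\kappa\mu_1\mathbb E^Q\!\int_0^T G\lambda\,dt=nG(0)m(0)\lambda_0+n\,\mathbb E^Q\!\int Gm\,v\,\psi\,d\nu_2,$$
$$\mathbb E^QL_2=n\,\mathbb E^Q\!\int G\big[(\iota-\iota_r)kv+(1+\iota_r-\psi)R\big]\,d\nu_2.$$
Using $Q$ in (2.2), we obtain
$$V_\theta(X(T))\le nA+C_\beta-n\,\mathbb E^Q\int G\,(\psi-1-\iota_r)(R-mv)\,d\nu_2.\tag{A.10}$$

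*A lower bound.* Let $a=\sqrt{(\log n)/n}$. For large $n$ we have $0\le m_a\le m\le m_a+Ca$. Use an $a$-strategy with a deterministic retention $R(t,v)\le m_a(t)v$. By (A.2), $\mathbb Ee^{-aX(T)}\le e^{-aB_n}$, where
$$B_n=G(0)x_0+nG(0)m_a(0)\lambda_0+n\int G\big[(1+\iota_r)R-(\iota_r-\iota)kv\big]\,d\nu_2.$$
Take $c=B_n+2a^{-1}\log a$ in (2.3), and use $(u^+)^2\le a^{-2}e^{au}$. This gives
$$V_\theta(X(T))\ge B_n-O(\sqrt{n\log n}).\tag{A.11}$$

*Part (i).* Take $\psi=1+\iota_r$ in (A.10), and $R=m_a(t)v$ in (A.11).

*Part (ii).* Take $\psi=1+\iota_r+\frac12\operatorname{sign}(R-mv)$, and let $D=\int|R-mv|\,d\nu_2$. By (A.10) and part (i), $\mathbb E^QD\to0$. Since $\psi\ge1/2$, the moment $\mathbb E^Q(dP/dQ)^2$ is bounded in $n$. As $D\le k\mu_2\rho T$, Cauchy–Schwarz gives $\mathbb ED\le C(\mathbb E^QD)^{1/2}\to0$.

*Part (iii).* The deductible $n\,m_a(t)\underline v$ gives $R=m_a(t)\underline v$. So (A.11) shows that the upper limit of $(\mathcal V_n-\mathcal V_n^{XL})/n$ is at most the stated value.

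For the reverse inequality, let $R=\min\{kv,d(t)\}$ with $d$ predictable. Fix $\varepsilon>0$ and put $d_\varepsilon(t)=m(t)(\underline v+\varepsilon)+\varepsilon$. Choose $\beta\ge1$ so large that
$$\beta\int_{v\le\underline v+\varepsilon}\min\{(k-m(0))v,\varepsilon\}\,F_2(dv)\ge(1+\iota_r)k\mu_2.$$
Take $\psi=\beta\,1_{\{v\le\underline v+\varepsilon\}}1_{\{d(t)>d_\varepsilon(t)\}}$, and let $J=\int(\psi-1-\iota_r)(R-mv)F_2(dv)$.

If $d\le d_\varepsilon$, then $J\ge(1+\iota_r)(m\mu_2-d_\varepsilon)$. If $d>d_\varepsilon$, then $R-mv\ge\min\{(k-m(0))v,\varepsilon\}$ for $v\le\underline v+\varepsilon$, so $J\ge(1+\iota_r)m\mu_2$.

The first bound on $J$ thus holds in both cases. Insert it into (A.10), let $n\to\infty$, and then let $\varepsilon\to0$. ∎

## Appendix B. Proofs of Statements in Section 4

### B.1 Proof of Theorem 4.1

Fix $t<T$, $y>0$ and $\varepsilon>0$. Put $x_j=(-m_\gamma(t)+j\varepsilon)\lambda$, and suppress $(t,\lambda)$ in $W$. The map $a\mapsto m_a(t)$ is continuous.

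Choose $a\in(\gamma,\bar a]$ with $m_a(t)>m_\gamma(t)-\varepsilon$. By (A.1) and (A.3), $W(x_1)\ge-C$ uniformly in $\lambda$.

On the other hand, $W(x_{-2})\le C-\lambda^2/C$. For $\gamma=0$ this is (A.5). For $\gamma>0$ it follows from (A.6), with $a<\gamma$ chosen so that $m_a(t)<m_\gamma(t)+\varepsilon$.

By concavity, as $\lambda\to\infty$,
$$W_x(x_2)\le\frac{-W(x_1)}{\varepsilon\lambda}\to0,\qquad W_x(x_{-2})\ge\frac{W(x_1)-W(x_{-2})}{3\varepsilon\lambda}\to\infty.$$
Thus $\chi(t,y,\lambda)/\lambda\to-m_\gamma(t)$, and hence
$$f_2(t,z)/z\to k-m_\gamma(t).\tag{B.1}$$
All the assertions follow from $I_2^*=[f_2]_0^{kz}$. ∎

### B.2 Proof of Corollary 4.1

For $t$ near $T$ we have $m_\gamma(t)<k$. At such times, Theorem 4.1 is compatible with a deductible in $(0,\infty]$ only if $m_\gamma(t)=0$. So $m_\gamma$ vanishes on an interval, and by (2.4) so does $g(\gamma G(\cdot))$. Hence $\gamma G(s)=\gamma_L$ on an interval, which forces $r=0$ and $\gamma=\gamma_L$.

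For the converse, write $\gamma=\gamma_L$. Let $X^*$ be the terminal wealth under $\pi=b/(\gamma\sigma_0)$ and the deductibles $\log(1+\kappa_r)/\gamma$ and $\log(1+\iota_r)/\gamma$. Let $dQ=Z\,dP$, where $Z=Z^0Z^1Z^2(T)$ is built from the kernels
$$\psi_1=\min\{e^{\gamma z},1+\kappa_r\},\qquad \psi_2=\min\{e^{\gamma kz},1+\iota_r\}.$$
The Brownian and jump terms cancel in $\gamma X^*+\log Z$. What remains is a constant plus $\gamma g(\gamma)\int_0^T\lambda\,dt$, and $g(\gamma)=0$. Hence $\varphi'(X^*)=CZ$.

For any admissible strategy with finite expected utility, concavity gives
$$\varphi(X(T))-\varphi(X^*)\le CZ\,(X(T)-X^*).$$
In particular, $\Gamma(T)^-$ is $Q$-integrable. Conditioning on $N_2$ as in Lemma A.2 gives $\mathbb E^Q\Gamma(T)\le0$, with equality for our constant $\pi$.

In $\mathbb E^Q(L_1+L_2)$, the indemnities have the coefficients $\psi_1-1-\kappa_r$ and $\psi_2-1-\iota_r$. These are nonpositive, and they vanish wherever our treaties pay. So $\mathbb E^QX(T)\le\mathbb E^QX^*$, and $X^*$ is optimal. ∎

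### B.3 Proof of Proposition 4.1

The incentive-compatible class is convex, contains full cover, and is stable under the switches used above. In the existence proof, apply Mazur's lemma with a measure in $z$ that charges $F_2$ and every positive rational. The treaties are $k$-Lipschitz, so for almost every $(t,\omega)$ they then converge for all $z$ to an incentive-compatible limit.

With this change, the proofs of Proposition 3.1, (CP) and (B.1) apply to the restricted problem, with its own $W$ and $\chi$.

Fix a rational $q\in[0,k]$. At times when $q>k-m_\gamma(t)$, the predictable quantity $K=\sup_z(f_2-qz)^+$ is finite, by (B.1) and continuity. The treaty
$$I'=\max\{\min\{I_2^*,\,qz+K\},\ I_2^*-1\}$$
is incentive compatible and lies between $I_2^*$ and $f_2$. By (CP) and continuity, $I_2^*\le qz+K$ on the support of $F_2$.

At times when $q<k-m_\gamma(t)$, put $K=\sup_z(qz-f_2)^+$ and use
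$$I'=\min\{\max\{I_2^*,\,qz-K\},\ I_2^*+1\}.$$
In the same way, $I_2^*\ge qz-K$ on the support of $F_2$.

These two bounds, together with $0\le I_2^*\le kz$, give the stated limit. If $m_\gamma(t)>k$, the first bound with $q=0$ shows that the nondecreasing function $I_2^*(t,\cdot)$ is bounded. ∎
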